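\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{exa}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\Aw}{\mathcal{A}}

\title{When Does Epistemic Indistinguishability Represent Inference within Awareness?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kubono and Tojo proposed Awareness-Based Indistinguishability Logic ($\mathcal{AIL}$) so that an agent would not explicitly know a conclusion whose derivation lies outside her awareness. We determine when its semantics achieves this aim for a single agent with a finite, satisfiable propositional knowledge base over $n$ atoms. A model represents the base if, under every awareness set, the agent explicitly knows exactly what follows from her aware premises. We give a necessary and sufficient condition for a representation to exist in the vocabulary of the base. Every definite Horn base has one if awareness may vary between worlds, and every acyclic definite Horn base has one with constant awareness. With constant awareness and partitional knowledge, however, adding one converse rule to an acyclic base can force the model to use $\Omega(n)$ auxiliary atoms. Under the same assumptions, the worst case for arbitrary bases is $(\log_2 3-1)n+O(\log n)$ auxiliary atoms, whereas one atom suffices if negative introspection is given up. Finally, for many agents and formulae without implicit knowledge, we show that auxiliary atoms allow $\mathcal{AIL}$ to represent every finite model in which information partitions become finer as awareness grows.
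\end{abstract}

\textit{Keywords}: Awareness logic, Explicit knowledge, Representation theorem, Negative introspection.

\section{Introduction}

The logic of awareness of Fagin and Halpern \cite{FH} (henceforth, FH logic) avoids logical omniscience by counting a proposition as explicitly known when it is implicitly known and the agent is aware of it. Kubono and Tojo \cite{KT} objected that this tests only the conclusion of an inference. A student may understand an exam question and still fail to answer it, because the proof passes through a notion that she does not have in mind. Their logic $\mathcal{AIL}$ therefore composes the usual accessibility relation with a second relation, which identifies worlds that agree on the aware atoms. Their models contain neither premises nor proofs.

The evidence for this definition in \cite{KT} is a three-world model of one inference step. This leaves open whether the semantics captures its intended notion in general. Suppose that an agent has learned a set $K$ of premises. When she is aware of the atoms in $Q$, she should explicitly know just what she can derive from $K$ without leaving the vocabulary $Q$. \textit{Is there one model that gives this answer for every $Q$?} A single model is required because, in $\mathcal{AIL}$, becoming aware changes nothing but the awareness function.

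The answer depends on two choices made in \cite{KT}: knowledge is partitional ($\mathcal{S}5$), and awareness is \textit{local}, that is, it may vary between worlds. We compare these models with \textit{global} models, in which awareness is constant, and with the variant of global models that lacks negative introspection ($\mathcal{S}4$). We measure the failure of a semantics by the number of \textit{auxiliary atoms} it needs. These are atoms outside the vocabulary of $K$ of which the agent must be assumed to be aware. Table 1 gives the results for a single agent and finite, satisfiable propositional bases. Logarithms are to base 2.

\begin{table}[h]
\centering
\caption{The worst-case number of auxiliary atoms for a base over $n\geq2$ atoms.}
\begin{tabular}{|l|c|c|c|}\hline
Base & Global, $\mathcal{S}5$ & Local, $\mathcal{S}5$ & Global, $\mathcal{S}4$\\\hline
Acyclic definite Horn & $0$ & $0$ & $0$\\
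Definite Horn & $\Theta(n)$ & $0$ & $0$\\
Arbitrary & $n\log\frac32+O(\log n)$ & between $1$ and $\lceil\log(n+3)\rceil$ & $1$\\\hline
\end{tabular}
\end{table}

Thus the proposal of \cite{KT} works for every finite system of facts and implications of the kind used in their example. On the other hand, circular rules, global awareness, and negative introspection together can bring back the defect of FH logic. There is a base for which every such model with few auxiliary atoms, if it lets the agent know her aware premises, also lets her know a conclusion that she cannot derive. Removing any one of the three assumptions removes the need for auxiliary atoms for definite Horn bases.

Section 2 presents the phenomenon by examples, and Section 3 gives the definitions. Section 4 characterizes the bases that need no auxiliary atoms. Section 5 proves the remaining bounds in Table 1 and a lower bound on the number of worlds. Section 6 treats many agents and nested knowledge. Section 7 discusses related work, and Section 8 concludes.

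\section{Examples with Awareness and Inference}

\subsection{A Motivating Example}

We shorten the geometry problem of \cite{KT}. In a triangle $ADC$ whose exterior angle at $D$ is $60^\circ$, let $p$ be ``$DA=DC$,'' $q$ be ``$\angle DAC=\angle DCA$,'' and $r$ be ``$\angle DAC=30^\circ$.''

\begin{exa}
A student has learned $p$, $p\to q$, and $q\to r$. She is aware of $p$ and $r$ but not of $q$, so she cannot derive $r$.
\end{exa}

Take the eight valuations of $(p,q,r)$ as worlds, and let two worlds be accessible from each other when each premise has the same truth value in both. The actual world $111$ differs from $101$ only in the unaware atom, and $100$ is accessible from $101$. The composed relation thus reaches a world where $r$ fails, as desired.

\subsection{Converse Rules and Contradictions}

\begin{exa}
The student also learns the converse rule $r\to q$. While she is unaware of $q$, she still cannot derive $r$.
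\end{exa}

Now no global $\mathcal{S}5$ model over $p,q,r$ describes her. Under the awareness sets $\{p\}$, $\{p,q\}$, and $\{q,r\}$, the strongest propositions she knows are $p$, $p\wedge q$, and $q\leftrightarrow r$. As we shall see, each of these must be constant on every information cell. The same then holds for
\[
p\wedge\bigl((p\wedge q)\leftrightarrow(q\leftrightarrow r)\bigr),
\]
which is equivalent to $p\wedge r$. Neither kind of indistinguishability can now change the value of $p\wedge r$ under the awareness set $\{p,r\}$. Hence the model says that she knows $r$ explicitly.

Local awareness will repair Example 2, but not the following proof by contradiction.

\begin{exa}
For two other atoms $p$ and $q$, an agent has learned $p\to q$ and $p\to\neg q$. She can refute $p$ only when she is aware of $q$.
\end{exa}

\section{Awareness-Based Indistinguishability Logic and Knowledge Bases}

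\subsection{Language}

We use the following operators of \cite{KT}, including its dynamic operators.

\begin{df}
Let $\mathcal P$ be a countably infinite set of atoms and $\mathcal G$ a finite set of agents. Formulae are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid A_i\varphi\mid I_i\varphi\mid E_i\varphi\mid[+Q]_i\varphi\mid[-Q]_i\varphi,
\]
where $p\in\mathcal P$, $i\in\mathcal G$, and $Q\subseteq\mathcal P$ is finite. The set of atoms occurring in $\varphi$ is $At(\varphi)$, with the convention $At([\pm Q]_i\varphi)=Q\cup At(\varphi)$. We say that $\varphi$ is over $Q$ if $At(\varphi)\subseteq Q$.
\end{df}

The operators $A_i$, $I_i$, and $E_i$ stand for awareness, implicit knowledge, and explicit knowledge. The convention on $At$ matters only in Section 6.

\subsection{Semantics}

\begin{df}[\cite{KT}]
An epistemic model with awareness is $M=\langle W,\{\sim_i,\Aw_i\}_{i\in\mathcal G},V\rangle$, where $W\neq\emptyset$, each $\sim_i$ is an equivalence relation on $W$, each $\Aw_i:W\to2^{\mathcal P}$ is constant on $\sim_i$-classes, and $V:\mathcal P\to2^W$. We write $u\approx_i u'$ if $\Aw_i(u)=\Aw_i(u')$ and the two worlds agree on all atoms in this set. The EK-accessibility relation is $(\sim_i\circ\approx_i)^+$. The modal clauses are:
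\begin{align*}
M,w\vDash A_i\varphi&\text{ iff }At(\varphi)\subseteq\Aw_i(w);\\
M,w\vDash I_i\varphi&\text{ iff }M,u\vDash\varphi\text{ whenever }w\sim_i u;\\
M,w\vDash E_i\varphi&\text{ iff }M,w\vDash A_i\varphi\text{ and }M,u\vDash\varphi\text{ whenever }(w,u)\in(\sim_i\circ\approx_i)^+;\\
M,w\vDash[\pm Q]_i\varphi&\text{ iff }M[\pm Q]_i,w\vDash\varphi.
\end{align*}
Here $M[+Q]_i$ adds $Q$ to every awareness set of $i$, and $M[-Q]_i$ removes it.
\end{df}

We call these models \textit{local}. A model is \textit{global} if each $\Aw_i$ is constant. An \textit{$\mathcal S4$ model} is defined like a global model, except that each $\sim_i$ need only be reflexive and transitive. The words ``local'' and ``global'' will always refer to models with equivalence relations.

\subsection{Representation of a Knowledge Base}

Until Section 6 there is one agent, and we omit her index. Fix a non-empty finite set $P\subseteq\mathcal P$, and let $n=|P|$. The letters $Q$ and $R$ range over subsets of $P$.

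\begin{df}
A base is a finite satisfiable set $K$ of propositional formulae over $P$. We put $K_Q=\{\varphi\in K\mid At(\varphi)\subseteq Q\}$ and $\theta_Q=\bigwedge K_Q$, where the empty conjunction is true. A rule is a formula $p_1\wedge\dots\wedge p_m\to q$ with atomic premises and conclusion; for $m=0$ it is the fact $q$. A rule base, or definite Horn base, is a finite set of rules. It is acyclic if $P$ has a linear order in which the premises of every rule strictly precede its conclusion.
\end{df}

For propositional $\varphi$ over $Q$, we have $K_Q\vDash\varphi$ exactly when $\varphi$ has a derivation from $K$ in which every formula is over $Q$. This is the notion that we want to represent.

\begin{df}
Let $(M,w)$ be a pointed model such that $H=\Aw(w)$ is disjoint from $P$. The elements of $H$ are its auxiliary atoms. It represents $K$ if, for all propositional $\varphi$:
\begin{itemize}
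\item[(R1)] $M,w\vDash[+Q]E\varphi$ iff $K_Q\vDash\varphi$, whenever $At(\varphi)\subseteq Q\subseteq P$;
\item[(R2)] $M,w\vDash I\varphi$ iff $K\vDash\varphi$, whenever $At(\varphi)\subseteq P$.
\end{itemize}
\end{df}

Our constructions give finite models that satisfy both conditions, and any valuation satisfying $K$ can serve as the actual one. Our negative results allow infinite models and do not use (R2).

\subsection{Basic Properties}

The \textit{color} of a world is its valuation on $H$. A model with $c$ colors can be built with $\lceil\log c\rceil$ auxiliary atoms. We write $\approx_Q$ for the relation $\approx$ of $M[+Q]$, and $Z_Q$ for the set of worlds EK-accessible from $w$ in $M[+Q]$.

\begin{lemma}\label{basic}
The following hold for local, global, and $\mathcal S4$ models.
\begin{enumerate}
\item $Z_Q$ is the least set that contains $w$ and is closed under $\sim$ and $\approx_Q$. Each $u\in Z_Q$ has $\Aw(u)\cup Q=H\cup Q$. Two worlds with this property are $\approx_Q$-related iff they have the same color and agree on $Q$.
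\item If $\Aw$ is constant and $Q\subseteq R$, then $Z_R\subseteq Z_Q$.
\item (R1) holds iff, for every $Q$, the valuations on $Q$ that occur in $Z_Q$ are exactly those satisfying $K_Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both relations are reflexive and preserve the updated awareness set, which gives (1). If $\Aw$ is constant, then ${\approx_R}\subseteq{\approx_Q}$, which gives (2). For (3), every set of valuations on a non-empty finite $Q$ is defined by a formula over $Q$, and the case $Q=\emptyset$ is trivial.
\end{proof}

\section{Representation without Auxiliary Atoms}

\subsection{A Criterion}

We first show that the obstruction in Example 2 is the only kind that can occur. For each class of models we define a set $\mathcal C_Q$ of formulae:
\begin{itemize}
\item for global models, the Boolean combinations of the $\theta_R$;
\item for local models, the Boolean combinations of the $\theta_R$ with $R\supseteq Q$;
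\item for $\mathcal S4$ models, the combinations of the $\theta_R$ by $\wedge$ and $\vee$.
\end{itemize}
A formula \textit{depends only on $Q$} if it has the same value under any two valuations that agree on $Q$.

\begin{thm}\label{criterion}
For each of the three classes, a base $K$ is represented by a model of that class without auxiliary atoms iff the following holds for every $Q$:
\begin{equation}\tag{$*$}
\text{if }\chi\in\mathcal C_Q\text{ depends only on }Q\text{ and }K\vDash\chi,\text{ then }K_Q\vDash\chi.
\end{equation}
\end{thm}
\begin{proof}
($\Rightarrow$) Let $(M,w)$ represent $K$ with $H=\emptyset$. Put $W_R=\{u\mid\Aw(u)\subseteq R\}$. This set contains $Z_R$ and is closed under $\sim$. It is all of $W$ in the global and $\mathcal S4$ cases.

For $u\in W_R$, we have $u\in Z_R$ iff $u$ satisfies $\theta_R$. Indeed, every world of $Z_R$ satisfies $\theta_R$ by Lemma \ref{basic}(3). Conversely, if $u$ satisfies $\theta_R$, the same lemma gives a world of $Z_R$ that agrees with $u$ on $R$, and the two are $\approx_R$-related.

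Hence the truth of $\theta_R$ is preserved by $\sim$-steps inside $W_R$, and so is its falsity if $\sim$ is symmetric. Since $W_Q\subseteq W_R$ for $R\supseteq Q$, in all three cases the truth of every $\chi\in\mathcal C_Q$ is preserved by $\sim$-steps inside $W_Q$. If $\chi$ depends only on $Q$, it is also preserved by $\approx_Q$. If moreover $K\vDash\chi$, then $\chi$ holds at $w\in Z_P$ and therefore throughout $Z_Q$. Lemma \ref{basic}(3) gives $K_Q\vDash\chi$.

($\Leftarrow$) Let $v$ satisfy $K$, and let $z,z'$ range over valuations on $P$. We use the following models.
\begin{itemize}
\item \textit{Global.} The worlds are the valuations, awareness is empty, and $w=v$. We put $z\sim z'$ iff $z$ and $z'$ agree on every $\theta_R$.
\item \textit{$\mathcal S4$.} The same, except that $z\sim z'$ iff every $\theta_R$ true at $z$ is true at $z'$.
\item \textit{Local.} The worlds are the pairs $(B,z)$ with $B\subseteq P$. Such a world has awareness set $B$ and valuation $z$, and $w=(\emptyset,v)$. We put $(B,z)\sim(B',z')$ iff $B=B'$ and $z,z'$ agree on every $\theta_R$ with $R\supseteq B$.
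\end{itemize}
The valuations of the $\sim$-successors of $w$ are exactly those satisfying $K$, so (R2) holds.

Fix $Q$. In the local case, $Z_Q$ contains only pairs with $B\subseteq Q$. In each case both relations therefore preserve the truth of $\theta_Q$ on $Z_Q$, and all of $Z_Q$ satisfies $K_Q$.

For the converse inclusion, let $X=Z_Q$, or in the local case $X=\{z\mid(Q,z)\in Z_Q\}$. Then $v\in X$. By closure under $\sim$, the set $X$ contains every valuation satisfying $K$ and is defined by some $\chi\in\mathcal C_Q$. (For $\mathcal S4$, take the disjunction over $z\in X$ of the conjunction of the $\theta_R$ true at $z$.) By closure under $\approx_Q$, this $\chi$ depends only on $Q$. By $(*)$, every valuation satisfying $K_Q$ lies in $X$. Lemma \ref{basic}(3) now gives (R1).
\end{proof}

The displayed formula after Example 2 violates $(*)$ for global models. In Example 3, the formula $\theta_{\{p,q\}}$ is equivalent to $\neg p$, while $K_{\{p\}}$ is empty. This violates $(*)$ for all three classes.

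\subsection{Rule Bases}

For rule bases, we can choose the values of the unaware atoms so as to conceal a change in the aware ones. The first lemma does this for one atom at a time.

\begin{lemma}\label{flip}
Let $K$ be an acyclic rule base, and let $u$ be a valuation on $Q$ that satisfies $K_Q$ and makes some atom false. There are valuations $z,z'$ on $P$ that agree on every rule of $K$, such that $z$ extends $u$ and $z'$ arises from $z$ by making one false atom of $Q$ true.
\end{lemma}
\begin{proof}
Fix an order witnessing acyclicity, and let $x$ be the last atom of $Q$ that is false under $u$. Extend $u$ to $z$ by making the atoms outside $Q$ false if they precede $x$ and true otherwise. Let $z'$ arise from $z$ by making $x$ true.

Only rules containing $x$ need to be checked. If $x$ is a premise, the conclusion follows $x$ in the order and is true under both valuations. Suppose that $x$ is the conclusion. The rule holds under $z'$. If it belongs to $K_Q$, it holds under $z$ by assumption. Otherwise it has a premise outside $Q$, which precedes $x$ and is false under $z$.
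\end{proof}

Without acyclicity we obtain weaker conclusions, which suffice for the other two classes.

\begin{lemma}\label{jump}
Let $K$ be a rule base. Let $z$ be a valuation on $P$ that satisfies $K_Q$ and is false outside $Q$. There are valuations $z'$ and $z''$, both true on all of $Q$, such that:
\begin{enumerate}
\item $z$ and $z'$ agree on $\theta_R$ for every $R\supseteq Q$;
\item every $\theta_R$ that is true under $z''$ is true under $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
A rule violated by $z$ has all its premises in $Q$. It is not in $K_Q$, so its conclusion lies outside $Q$. Let $N\subseteq P\setminus Q$ be the set of conclusions of the violated rules.

For (1), let $z'$ be true exactly on $P\setminus N$, and let $R\supseteq Q$. If $R\cap N=\emptyset$, then $K_R$ contains no rule violated by $z$, and $z'$ is true on all of $R$. Both valuations then satisfy $\theta_R$. If $y\in R\cap N$, take a rule with conclusion $y$ that $z$ violates. Its premises lie in $Q$, so it belongs to $K_R$, and $z'$ violates it too. Neither valuation then satisfies $\theta_R$.

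For (2), let $z''$ be true exactly on $Q$. Every rule violated by $z$ is violated by $z''$.
\end{proof}

\begin{thm}\label{horn}
Every rule base is represented without auxiliary atoms by a local model and by an $\mathcal S4$ model. Every acyclic rule base is represented without auxiliary atoms by a global model.
\end{thm}
\begin{proof}
We verify $(*)$. Let $\chi\in\mathcal C_Q$ depend only on $Q$, with $K\vDash\chi$. The valuation that makes every atom true satisfies $K$. Hence $\chi$ holds whenever all atoms of $Q$ are true. Let $u$ be a valuation on $Q$ satisfying $K_Q$. We show that $u$ makes $\chi$ true.

In the local and $\mathcal S4$ cases, extend $u$ by false values to $z$ and apply Lemma \ref{jump}. The formula $\chi$ holds under $z'$ and $z''$. Part (1) transfers it to $z$ in the local case, and part (2) does so in the $\mathcal S4$ case.

In the global case, use induction on the number of atoms that are false under $u$. If there is one, take $z,z'$ from Lemma \ref{flip}. They agree on $\chi$ and on $\theta_Q$, and the induction hypothesis applies to the restriction of $z'$ to $Q$.
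\end{proof}

\section{The Cost of Representation}

\subsection{One Converse Rule}

Example 2 shows that global models cannot always do without auxiliary atoms. We now show that one converse rule can make linearly many of them necessary.

For $k\geq1$, let $P$ consist of $s,t,r$ and the atoms $x_{i,j}$ with $1\leq i\leq k$ and $1\leq j\leq16$. Write $x_{i,0}$ for $s$ and $x_{i,17}$ for $t$. Let $K^k$ consist of
\[
s,\qquad x_{i,j-1}\to x_{i,j},\qquad r\to x_{i,j}\qquad(1\leq i\leq k,\ 1\leq j\leq17),
\]
together with the rule $t\to r$, which is the converse of $r\to x_{i,17}$. Without this last rule the base is acyclic, and Theorem \ref{horn} applies to it.

There are $k$ chains leading from $s$ to $t$. For $J\in\{1,\dots,16\}^k$, the awareness set
\[
Q_J=P\setminus\{x_{1,J_1},\dots,x_{k,J_k}\}
\]
breaks all of them. The aware premises do not entail $t$, since they are satisfied by making exactly the atoms $x_{i,j}$ with $0\leq j<J_i$ true.

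\begin{thm}\label{lower}
Let $(M,w)$ be a global model with $\Aw(w)\cap P=\emptyset$ and fewer than $k$ auxiliary atoms. Suppose that $M,w\vDash[+At(\varphi)]E\varphi$ for every $\varphi\in K^k$. Then $M,w\vDash[+Q_J]Et$ for some $J$.

In particular, every global representation of $K^k$, a rule base over $16k+3$ atoms, has at least $k$ auxiliary atoms.
\end{thm}
\begin{proof}
Let $h=|H|$, and suppose that $M,w\nvDash[+Q_J]Et$ for every $J$. We assign a pair of colors to each $J$, and show that no pair is assigned to more than $4^k$ of them.

By the hypothesis and Lemma \ref{basic}(2), every world of $Z_Q$ satisfies all rules of $K^k$ over $Q$. In particular, $t$ holds at $w$. Fix $J$. Some world of $Z_{Q_J}$ falsifies $t$, and $\approx_{Q_J}$ preserves $t$. Hence there are worlds $z\sim z'$ in $Z_{Q_J}$ with $t$ true at $z$ and false at $z'$. We assign their colors $(c,c')$ to $J$.

The aware rules determine both worlds on $Q_J$. At $z$, the rule $t\to r$ makes $r$ true, so all atoms of $Q_J$ are true. At $z'$, the atom $r$ is false, and $x_{i,j}$ is true for $j<J_i$ and false for $j>J_i$. Since $\sim$ is symmetric,
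\begin{equation}\label{same}
z\in Z_R\quad\text{iff}\quad z'\in Z_R\qquad\text{for every }R\subseteq P.
\end{equation}

Fix a chain $i$, and write $x_j=x_{i,j}$ and $m=J_i$. Put $e_j=\{x_{j-1},x_j\}$ for $1\leq j\leq17$, and $g_j=\{r,x_j\}$ for $1\leq j\leq16$. For a color $d$, define two sets that do not depend on $J$:
\begin{align*}
F(d)&=\{j\mid\text{no world of color $d$ in $Z_{e_j}$ makes both atoms of $e_j$ true}\},\\
G(d)&=\{j\mid\text{no world of color $d$ in $Z_{g_j}$ makes both atoms of $g_j$ false}\}.
\end{align*}
By Lemma \ref{basic}(1), a world of color $d$ that makes both atoms of $e_j$ true lies in $Z_{e_j}$ iff $j\notin F(d)$. The corresponding statement holds for $g_j$ and $G(d)$.

Both $z$ and $z'$ lie in $Z_R$ for every $R\subseteq Q_J$. Their values on $Q_J$ therefore show that $F(c)\subseteq\{m,m+1\}$, that $F(c')$ has no element below $m$, and that $G(c')$ has no element above $m$. We distinguish cases by the values of the unaware atom $x_m$.
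\begin{itemize}
\item \textit{$x_m$ is true at $z$.} At $z'$, the atom $x_{m-1}$ is true and $x_{m+1}$ is false. So $z'$ violates $x_{j-1}\to x_j$ for some $j\in\{m,m+1\}$, and $z'\notin Z_{e_j}$. By (\ref{same}), $z\notin Z_{e_j}$, whence $j\in F(c)$. Thus $m$ is $\min F(c)$ or $\min F(c)-1$.
\item \textit{$x_m$ is false at $z$ and true at $z'$.} Then $z$ violates $x_{m-1}\to x_m$. By (\ref{same}), $z'\notin Z_{e_m}$, whence $m\in F(c')$. Thus $m=\min F(c')$.
\item \textit{$x_m$ is false at both worlds.} Then $z$ violates $r\to x_m$. By (\ref{same}), $z'\notin Z_{g_m}$, whence $m\in G(c')$. Thus $m=\max G(c')$.
\end{itemize}
For each $i$, the pair $(c,c')$ leaves at most four values for $J_i$. There are at most $4^h$ pairs of colors. Hence $16^k\leq4^h\cdot4^k$, which contradicts $h<k$.
\end{proof}

\subsection{Arbitrary Bases}

With auxiliary atoms, every base can be represented. We begin with the global construction.

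\begin{lemma}\label{upper}
Every base has a global representation with at most $n\log\frac32+\log n+3$ auxiliary atoms.
\end{lemma}
\begin{proof}
Regard a valuation $u$ on $R\subseteq P$ as an element of $\{0,1,*\}^P$, with $*$ outside its domain $R$. Say that $b\in\{0,1,*\}^P$ \textit{covers} $u$ if $b_p\neq u_p$ for all $p$. A uniformly random $b$ covers a given $u$ with probability $(2/3)^n$. For $\ell=\lceil(3/2)^n\,n\ln3\rceil$ we have $3^n(1-(2/3)^n)^\ell<1$. Hence there is a set $\mathcal B$ of at most $\ell$ elements that together cover every $u$. The colors will be the elements of $\mathcal B$ and one further color $0$. Their number gives the stated bound.

Let $v$ satisfy $K$. For each $R$, form a $\sim$-class $C_R$ from the following worlds:
\begin{itemize}
\item a world $w_R$ of color $0$, which agrees with $v$ exactly on $R$;
\item for each valuation $u$ on $R$ that satisfies $K_R$, a world $y_u$ whose color is some $b\in\mathcal B$ covering $u$. Its value at $p$ is $u_p$ if $p\in R$, and $b_p\in\{0,1\}$ otherwise.
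\end{itemize}
The awareness set is $H$ everywhere, and $w=w_P$. Then (R2) holds.

If $y_u$ and $y_{u'}$ have the same color $b$, they agree at $p$ iff $u_p=u'_p$, because the two symbols different from $b_p$ receive different truth values. Likewise, $w_R$ and $w_{R'}$ agree at $p$ iff $p$ lies in both or in neither of $R$ and $R'$. So if a world of $C_R$ is $\approx_Q$-related to a world of $C_{R'}$, then $R\cap Q=R'\cap Q$.

It follows that $\bigcup_{R\supseteq Q}C_R$ is closed under both relations. Since $w\approx_Qw_R$ for every $R\supseteq Q$, this union is $Z_Q$. All its worlds satisfy $K_Q$, and $C_Q$ contains every valuation on $Q$ that satisfies $K_Q$. Lemma \ref{basic}(3) gives (R1).
\end{proof}

A counting argument shows that the leading term cannot be improved.

\begin{lemma}\label{count}
Some base has no global representation with fewer than $n\log\frac32-2\log(n+1)-2$ auxiliary atoms.
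\end{lemma}
\begin{proof}
Choose $k\geq1$ with $\binom nk2^k\geq3^n/(n+1)$. Consider the clauses that consist of literals on exactly $k$ distinct atoms, at least one of them positive. Their number is
\[
L=\binom nk(2^k-1)\geq\frac{3^n}{2(n+1)}.
\]
Each set of these clauses is a base, since it holds when all atoms are true. For $|Q|=k$, the valuations satisfying $K_Q$ determine which clauses over $Q$ lie in $K$. No pointed model therefore satisfies (R1) for two of these $2^L$ bases.

Suppose that each has a global representation with at most $h$ auxiliary atoms. We may assume $h\leq n$. Number the colors, and let the \textit{type} of a world be its color together with its valuation on $P$. There are $m=2^{n+h}$ possible types. In a given model, let $\equiv$ be the least equivalence relation on the realized types that relates the types of any two $\sim$-related worlds.

Worlds of the same type are $\approx_Q$-related for every $Q$. Hence the types in $Z_Q$ form the least set of realized types that contains the type of $w$ and is closed under $\equiv$ and under agreement in color and on $Q$. All these sets are determined by one map from types to $\{0,\dots,m\}$: it sends unrealized types to $0$ and numbers the $\equiv$-classes, starting with the class of the type of $w$.

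Thus $(m+1)^m\geq2^L$. Since $\log(m+1)\leq2(n+1)$, we obtain $2^{n+h}\geq3^n/(4(n+1)^2)$, as required.
\end{proof}

\begin{thm}\label{general}
For bases over $n\geq2$ atoms, the worst-case number of auxiliary atoms needed for a representation is:
\begin{enumerate}
\item $n\log\frac32+O(\log n)$ for global models, and $\Theta(n)$ for global models of rule bases;
\item exactly $1$ for $\mathcal S4$ models;
\item at least $1$ and at most $\lceil\log(n+3)\rceil$ for local models.
\end{enumerate}
\end{thm}
\begin{proof}
Part (1) follows from Lemmas \ref{upper} and \ref{count}, and from Theorem \ref{lower} with $k=\lfloor(n-3)/16\rfloor$ and the remaining atoms unused. The lower bounds in (2) and (3) follow from Example 3 and Theorem \ref{criterion}. For the upper bounds, let $v$ satisfy $K$. As before, $w_R$ is a world of color $0$ that agrees with $v$ exactly on $R$.

For (2), take the worlds $w_R$, and a world $y_z$ of color $1$ for each valuation $z$ on $P$. Let $\sim$ consist of the identity and the pairs $(w_R,y_z)$ such that $z$ satisfies $K_R$. This relation is transitive. With $w=w_P$, (R2) holds, and
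\[
Z_Q=\{w_R\mid R\supseteq Q\}\cup\{y_z\mid z\text{ satisfies }K_Q\},
\]
which gives (R1).

For (3), form for each $R$ a $\sim$-class $C_R$ with awareness set $H\cup R$. It consists of $w_R$ and one world of color $|R|+1$ for each valuation on $P$ satisfying $K_R$. Add a further class $C$ with awareness set $H$. It consists of the actual world $w$, with color $0$ and valuation $v$, and one world of color $n+2$ for each valuation satisfying $K$. This uses $n+3$ colors, and (R2) holds.

By Lemma \ref{basic}(1), $Z_Q$ can meet only $C$ and the classes $C_R$ with $R\subseteq Q$. Among these classes, color $n+2$ occurs only in $C$, and color $|Q|+1$ occurs only in $C_Q$. Their worlds of color $0$ that agree with $v$ on $Q$ are $w$ and $w_Q$. Hence $Z_Q=C\cup C_Q$, which gives (R1).
\end{proof}

\subsection{The Number of Worlds}

Our models have exponentially many worlds. For global models, a superpolynomial number is unavoidable even when the base is acyclic and only one question has to be answered correctly. This follows from a known lower bound.

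A \textit{monotone switching network} is an undirected graph with a source and a sink, whose edges may be labeled by variables. It outputs $1$ when the source and the sink are connected through edges that are unlabeled or whose variable has value $1$. Robere, Pitassi, Rossman, and Cook \cite{RPRC} give a family of Boolean functions that have monotone circuits of polynomial size, but whose monotone switching networks have size $2^{m^{\Omega(1)}}$, where $m$ is the number of variables.

\begin{thm}\label{worlds}
There are $\varepsilon>0$ and acyclic rule bases $K$ of unbounded total length $\|K\|$, each with an atom $g$, for which the following holds. If $(M,w)$ is global, $\Aw(w)\cap P=\emptyset$, and
\[
M,w\vDash[+Q]Eg\quad\text{iff}\quad K_Q\vDash g\qquad\text{for all }Q\ni g,
\]
then $M$ has at least $2^{\|K\|^\varepsilon}$ worlds, whatever its number of auxiliary atoms.
\end{thm}
\begin{proof}
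Take a monotone circuit for a function $f$ of that family and exchange $\wedge$ and $\vee$. Use its inputs and gates as atoms, with output $g$. Let $K$ contain each input as a fact, the rule $a\wedge b\to c$ for each gate $c=a\wedge b$, and the rules $a\to c$ and $b\to c$ for each gate $c=a\vee b$. Put $y_p=1$ iff $p\notin Q$. If $Q$ contains all gates, then $K_Q\nvDash g$ iff $f(y)=1$.

Suppose that $M$ has $N<\infty$ worlds. Build a network on these worlds, with source $w$ and a new sink. Join $\sim$-related worlds by unlabeled edges, and join each world falsifying $g$ to the sink in the same way. Join any two worlds of the same color by a new path with one edge labeled $y_p$ for each $p\in P$ on which they differ, or by an unlabeled edge if there is no such $p$.

The sink is connected to $w$ iff $Z_Q$ contains a world falsifying $g$. After setting $y_p=0$ for all gates $p$, we obtain a network for $f$ with $O(nN^2)$ edges. The cited bound gives the claim for sufficiently large members of the family.
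\end{proof}

\section{A Comparison with Awareness-Indexed Models: Embedding}

We now allow many agents, who may be uncertain about each other's premises and awareness. The following models stipulate separately what each agent would know under each awareness set. The requirement that more awareness yields finer information is adapted from Galanis \cite{G}.

\begin{df}
An awareness-indexed model over $P$ is $D=\langle S,\{R_i^Q,\Aw_i\}_{i\in\mathcal G,Q\subseteq P},V\rangle$, where $S$ is a non-empty finite set, $V:P\to2^S$, and:
\begin{itemize}
\item each $R_i^Q$ is an equivalence relation on $S$, and $R_i^{Q'}\subseteq R_i^Q$ whenever $Q\subseteq Q'$;
\item each $\Aw_i:S\to2^P$ is constant on $R_i^\emptyset$-classes.
\end{itemize}
We put $D,s\vDash E_i\varphi$ iff $At(\varphi)\subseteq\Aw_i(s)$ and $\varphi$ holds throughout the $R_i^{\Aw_i(s)}$-class of $s$. The clauses for $A_i$ and $[\pm Q]_i$ are as before. Updates leave the relations $R_i^Q$ unchanged.
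\end{df}

For instance, $R_i^Q$ may relate the states that agree on $i$'s initial awareness and on the truth values of her premises over $Q$. If $R_i^Q$ does not depend on $Q$, we obtain the explicit knowledge of FH logic. The next theorem replaces the $2^n$ relations of each agent by the single relation that $\mathcal{AIL}$ provides.

\begin{thm}\label{multi}
Let $\mathcal L$ be the set of formulae over $P$ without the operators $I_i$.
\begin{enumerate}
\item For every awareness-indexed model $D$, there are a finite local model $M$, with auxiliary atoms, and a map $\iota:S\to W$ such that $D,s\vDash\varphi$ iff $M,\iota(s)\vDash\varphi$ for all $s\in S$ and $\varphi\in\mathcal L$. If awareness is constant in $D$, then $M$ is global.
\item For every finite global model, there is an awareness-indexed model with constant awareness and the same worlds, in which each world satisfies the same formulae of $\mathcal L$.
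\end{enumerate}
\end{thm}
\begin{proof}
For (2), let $R_i^Q$ be the EK-accessibility relation that results from giving $i$ the awareness set $(\Aw_i\setminus P)\cup Q$, and restrict awareness and valuation to $P$. These are equivalence relations that shrink as $Q$ grows. The claim follows by induction on formulae.

We prove (1). Put $\rho_i(s)=(i,\Aw_i(s))$, using the initial awareness functions, and call these pairs \textit{registers}. A world of $M$ is a pair $(s,U)$, where $s\in S$ and $U$ assigns a set $U_\rho\subseteq P$ to every register $\rho$. The value of $p\in P$ at $(s,U)$ is its value at $s$, reversed once for each $\rho$ with $p\in U_\rho$. Define
\[
(s,U)\sim_i(s',U')\quad\text{iff}\quad U=U'\text{ and }(s,s')\in R_i^{P\setminus U_{\rho_i(s)}}.
\]
This is an equivalence relation, because $\rho_i$ is constant on $R_i^\emptyset$-classes.

For each agent, take a separate finite set $H_i$ of new atoms. Let its valuation at $(s,U)$ encode exactly the state $s$ and the sets $U_\rho$ with $\rho\neq\rho_i(s)$. The awareness set of $i$ at $(s,U)$ is $\Aw_i(s)\cup H_i$, which is constant on $\sim_i$-classes. Let $\iota(s)$ be the world with state $s$ and all registers empty.

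Apply the same sequence of updates over $P$ to $D$ and $M$. The current awareness set of $i$ at $s$ depends only on $\rho=\rho_i(s)$; call it $B_\rho$. Say that $(s,U)$ is \textit{clean for $\varphi$} if $U_\rho\cap(B_\rho\cup At(\varphi))=\emptyset$ for every register $\rho$. We prove by induction on $\varphi$, for all sequences of updates at once, that $s$ and $(s,U)$ agree on $\varphi$ whenever $(s,U)$ is clean for $\varphi$. This suffices, since $\iota(s)$ is always clean.

The cases of atoms, connectives, and $A_i$ are immediate. If a world is clean for $[\pm Q]_i\psi$, then it is clean for $\psi$ after the update, because $Q\subseteq At([\pm Q]_i\psi)$.

For $E_i\psi$, write $\rho=\rho_i(s)$ and $B=B_\rho$. Both sides are false unless $At(\psi)\subseteq B$, so assume this inclusion. We claim that the EK-class of $(s,U)$ is
\[
Y=\{(s',U')\mid(s,s')\in R_i^B,\ U'_\rho\cap B=\emptyset,\ U'_\sigma=U_\sigma\text{ for }\sigma\neq\rho\}.
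\]
By cleanness, $(s,U)\in Y$. From a world $(s',U')$ of $Y$, an $\approx_i$-step can change the part of register $\rho$ outside $B$ arbitrarily, and nothing else. A $\sim_i$-step moves the state along $R_i^{P\setminus U'_\rho}\subseteq R_i^B$. Hence $Y$ is closed under both relations.

Conversely, we reach any $(s',U')\in Y$ in three steps. An $\approx_i$-step sets register $\rho$ to $P\setminus B$. A $\sim_i$-step then moves the state along $R_i^B$ to $s'$. A last $\approx_i$-step sets the register to $U'_\rho$. This proves the claim.

All worlds of $Y$ are clean for $\psi$, and their states form the $R_i^B$-class of $s$. The induction hypothesis completes the proof.
\end{proof}

\section{Related Work}

\paragraph*{Equivalence relations among worlds}
The models, the EK-accessibility relation, and the updates are those of \cite{KT}, which builds on the logic with global awareness in \cite{KRT}. The main theorems of \cite{KT} concern expressivity and axiomatization, and its connection with inference is argued through an example. We know of no earlier general theorem on that connection. Theorems \ref{horn} and \ref{lower} show that the choice between local and global awareness matters even for one agent. They also show that adopting $\mathcal S5$ affects which limitations of inference a model can express. Our proofs use the familiar description of a cell of the common coarsening of partitions as a least set closed under each of them, as in Aumann's treatment of common knowledge \cite{Au}.

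\paragraph*{Deduction and belief bases}
Obtaining beliefs from a base by restricted inference is the idea of Konolige's deduction model \cite{Ko}. Lorini and Song \cite{LS} derive awareness from belief bases. In both approaches, formulae are components of the model. Here the base is only a specification, which a model without formulae must meet under all awareness sets at once.

\paragraph*{State-space models}
In the unawareness structures of \cite{HMS}, extended by implicit knowledge, explicit knowledge is aware implicit knowledge \cite{BS}. Galanis \cite{G} weakens these structures so that greater awareness can bring more knowledge about events that were already expressible. Kubono \cite{Ku} translates global models into unawareness structures for a fragment without explicit knowledge, and leaves the comparison of explicit knowledge open. Theorem \ref{multi} shows that, with auxiliary atoms, $\mathcal{AIL}$ admits any finite partitional pattern of such growth. Theorem \ref{lower} differs from the impossibility theorem of \cite{DLR} for standard state spaces: unawareness is expressible here, and the restriction concerns its effect on inference.

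\paragraph*{Combinatorial tools}
The random covering in Lemma \ref{upper} is a standard probabilistic argument, and Lemma \ref{count} follows the counting method of Shannon \cite{Sh}. The circuit lower bound behind Theorem \ref{worlds} is taken from \cite{RPRC}; we add only the translation from models into networks.

\section{Conclusion}

We asked when composed indistinguishability agrees with inference from aware premises. For one agent and a finite propositional base, Theorem \ref{criterion} gives an exact criterion in the vocabulary of the base. The local models of Kubono and Tojo meet it for all rule bases, and global models meet it for acyclic ones (Theorem \ref{horn}). In global models, one converse rule can require linearly many auxiliary atoms, and arbitrary bases require $n\log\frac32+O(\log n)$ in the worst case (Theorems \ref{lower} and \ref{general}). With auxiliary atoms, the representation extends to nested explicit knowledge and awareness updates in finite multi-agent models (Theorem \ref{multi}).

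Two quantitative questions remain open.
\begin{description}
\item[Local models] We have not determined whether a bounded number of auxiliary atoms suffices for all bases. Our upper bound is logarithmic.
\item[Rule bases] For global models of rule bases, the worst case lies between $\lfloor(n-3)/16\rfloor$ and $n\log\frac32+O(\log n)$. We have not determined the leading constant.
\end{description}

\end{document}
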